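# The Smoothed Complexity of Near-Optimal Policy Identification in Linear and Low-Rank MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance-dependent guarantees in reinforcement learning (RL) show that some problems are much easier than the worst case, but not how common such problems are. We show that among linear MDPs they are the rule. We give a computationally efficient algorithm, Rival, that returns an $\epsilon$-optimal policy with probability $1-\delta$ on every linear MDP. For arbitrary features and transitions, once the reward is slightly perturbed at random, it stops after $\tilde O(1/\epsilon)$ episodes in expectation, whereas the worst case requires $1/\epsilon^2$. We assume no gap, margin, curvature or reachability condition. The rate is optimal for every nontrivial transition kernel, and we determine the largest possible Hausdorff dimension of the exceptional rewards. Algorithms with $\sqrt K$ regret, in contrast, can need $1/\epsilon^2$ episodes for almost every reward. When the features are unknown, a good policy can still be found in $\tilde O(1/\epsilon)$ episodes, but certifying it has smoothed complexity $\tilde\Theta(\epsilon^{-3/2})$.

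## 1 Introduction

A PAC learner explores an unknown environment, decides when it has seen enough, and returns a policy within $\epsilon$ of optimal. In a $d$-dimensional linear MDP this takes about $d^2/\epsilon^2$ episodes in the worst case, up to horizon factors (Wagenmaker et al., 2022b).

Wagenmaker and Jamieson (2022) argued that the cost should instead reflect the instance at hand. Their algorithm, Pedel, has such a guarantee, and they construct an MDP on which it saves a factor of $d^2$. The appeal of this program rests on the hope that the problems one meets are easy. Examples cannot establish this, and neither does Pedel's bound for finding a globally near-optimal policy, which is at least $1/\epsilon^2$ on every instance (Remark 4.1). Faster rates are known, but under conditions on the unknown solution.

We ask how hard a *typical* instance is, in the sense of smoothed analysis (Spielman and Teng, 2004). An adversary chooses the features, the transitions and the reward. The reward is then perturbed once by a small amount of noise. The transitions, which have infinitely many degrees of freedom, remain adversarial and unknown. The learner must still be correct on every instance, and only its sample complexity is averaged.

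We find that the exponent of $1/\epsilon$ falls from $2$ to $1$. The reason is that every error made by value iteration in a linear MDP, including an error about the transitions, acts as a perturbation of the reward vector. The optimal value is convex in that vector, and a Lipschitz convex function cannot be sharply curved in many places.

### 1.1 Contributions

- **Smoothed complexity of linear MDPs.** For a perturbation of size $\sigma$, Rival has expected sample complexity with leading term
$$\tilde O\Big(\frac{dH^4}{\sigma\sqrt\lambda\,\epsilon}\Big)\log\frac1\delta ,$$
where $\lambda$ is an explorability parameter that is positive for every linear MDP. This term is optimal jointly in $d,\sigma,\lambda,\epsilon$ and $\delta$. With finitely many actions, a random bonus on each action gives the rate $1/(\sigma\epsilon)$ with no dependence on $\lambda$.
- **A lower bound for all dynamics.** Unless one policy is optimal for all rewards in question, every PAC algorithm needs $\Omega(1/\epsilon)$ episodes on average, even if it knows the transitions.
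- **The size of the hard set.** For fixed dynamics, the rewards that cost $\epsilon^{-\alpha}$ episodes have Hausdorff codimension at least $2-2/\alpha$, and this is attained.
- **Low-regret algorithms.** On one fixed MDP, algorithms with $\sqrt K$ regret need $1/\epsilon^2$ episodes for almost every reward.
- **Unknown features.** In low-rank MDPs, finding a good policy takes $\tilde O(1/\epsilon)$ episodes after smoothing, but the smoothed PAC complexity is $\tilde\Theta(\epsilon^{-3/2})$.

## 2 Related Work

**Instance-Dependent PAC RL.** After Wagenmaker et al. (2022c) and Wagenmaker and Jamieson (2022), the tabular theory was sharpened by Al-Marjani et al. (2023), Narang et al. (2024), and Kone and Jamieson (2026). These works express the cost of an instance through an optimization problem. We study how large that cost usually is. For worst-case rates in low-rank MDPs, see Agarwal et al. (2020) and arXiv:2612.28975.

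**Fast Rates.** Suboptimality of order $1/n$ from $n$ samples is known under a margin condition (Hu et al., 2021, following Audibert and Tsybakov, 2007, and Farahmand, 2011), under stability and curvature conditions (Duan and Wainwright, 2024), and in linear-quadratic control (Mania et al., 2019; Wagenmaker et al., 2021). The closest work is Hu et al. (2021). They study offline data with good coverage and finitely many actions, verify their margin condition for states with bounded densities, and suggest heuristically that it is generic. We prove that the fast rate is generic for all dynamics and action sets, and that it can be certified online. Our upper bound of $\epsilon^{-3/2}$ uses an $L_2$ comparison argument like theirs.

**Smoothed and Average-Case Analysis.** Christ and Yannakakis (2023) study the smoothed running time of policy iteration, and Kannan et al. (2018) study greedy bandit algorithms with perturbed contexts. Komiyama et al. (2021) obtain Bayesian simple regret of order $1/n$ for finitely many arms. Li et al. (2020) perturb rewards to break ties in a minimax analysis, in the manner of the isolation lemma (Mulmuley et al., 1987). We are not aware of an earlier smoothed analysis of PAC sample complexity with function approximation.

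**Techniques.** Rival combines randomized value iteration (Osband et al., 2016), exploration through first-order regret (Wagenmaker et al., 2022b), and the use of independent replications to bound an optimality gap (Mak et al., 1999). Collecting data on truncated MDPs follows Wagenmaker and Jamieson (2022). The bound on a smoothed Hessian is related to Abernethy et al. (2014). Our almost-everywhere results reflect the second-order regularity of convex functions (Alexandrov, 1939; Buczolich and Seuret, 2018).

## 3 Preliminaries

We write $\|x\|_M^2=x^\top Mx$. The letters $C,c$ denote absolute constants, and $z$ denotes a standard Gaussian vector. $\tilde O$ hides constants and powers of logarithms of $d,H,1/\epsilon$ and, where they appear, $1/\sigma$ and $1/\lambda$. Throughout, $\epsilon,\sigma\in(0,1]$ and $\delta\le 2^{-8}$.

**Markov Decision Processes.** Episodes have $H$ steps and begin at a fixed state $s_1$. A Markov policy $\pi$ has value $V_0^\pi$, and $V_0^\star$, $Q_h^\star$, $\pi^\star$ denote the optimal value, the optimal $Q$-function and a greedy policy for it. The action set $\mathcal A$ is a compact metric space. Features are measurable in the state and continuous in the action, so greedy policies exist. When $\mathcal A$ is finite, $A=|\mathcal A|\ge2$.

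**PAC Reinforcement Learning.** An algorithm is $(\epsilon,\delta)$-PAC if, on every instance of the class considered, it stops and returns an $\epsilon$-optimal policy with probability at least $1-\delta$. We let $\tau$ be the number of episodes it uses.

### 3.1 Linear MDPs

**Definition 3.1** (Jin et al., 2020). In a linear MDP, $P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$, and the reward lies in $[0,1]$ with mean $\langle\phi(s,a),\theta_h\rangle$. The map $\phi$ into $\mathbb R^d$ is known, while $\mu_h$ and $\theta_h$ are not. We require $\|\phi(s,a)\|_2\le1$, $\||\mu_h|(\mathcal S)\|_2\le\sqrt d$ and $\|\theta_h\|_2\le\sqrt d$.

We call $(\phi,\mu)$ the *dynamics*, and call $\theta=(\theta_1,\dots,\theta_H)\in\mathbb R^{dH}$ *valid* if it meets these requirements. Let
$$\phi_h=\phi(s_h,a_h),\qquad \phi_{\pi,h}=\mathbb E_\pi\phi_h,\qquad \phi_\pi=(\phi_{\pi,h})_{h\le H}.$$
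Let $\Omega_h$ be the convex hull of the matrices $\mathbb E_\pi[\phi_h\phi_h^\top]$, and $L_h$ the span of their ranges. Define
$$\lambda:=\min_h\ \sup_{M\in\Omega_h}\lambda_{\min}(M|_{L_h}).$$
Finitely many policies span $L_h$, so $\lambda>0$ always. The dynamics have *full rank* if $L_h=\mathbb R^d$ for all $h$. Wagenmaker and Jamieson (2022) assume full rank, and we do not.

### 3.2 Smoothed Rewards

**Definition 3.2** (Smooth prior). A $C^1$ density $p$ supported on valid vectors is *$\sigma$-smooth* if $\int_{p>0}\nabla p\,\nabla p^\top/p\preceq\sigma^{-2}I$.

For example, start from any valid reward and replace $\theta_h$ by $\theta_h/2+\mu_h(\mathcal S)/4$, which only rescales and shifts values. Then add independent noise to each coordinate, with density proportional to $\cos^2(x/2\sigma)$ on $|x|\le\pi\sigma$. The result is $\sigma$-smooth whenever $\sigma\le1/(13\sqrt d)$.

**Definition 3.3** (Action perturbation). For finite $\mathcal A$, draw $g_h(a)$ independently and uniformly from $[0,\sigma]$, once, and reveal $g$ to the learner. Action $a$ at step $h$ then earns an extra $g_h(a)$ in every state.

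Outside this second model, $g=0$.

For any $\theta\in\mathbb R^{dH}$, valid or not, let $F(\theta)$ be the optimal value under the reward $g_h+\langle\phi,\theta_h\rangle$, and let $\Delta_\theta(\pi)$ be the suboptimality of $\pi$. The function $F$ is convex and Lipschitz, and its gradient, where it exists, is $\phi_\pi$ for an optimal $\pi$. Our analysis is organized around the second difference
$$S_\theta(u):=F(\theta+u)+F(\theta-u)-2F(\theta),$$
which is nonnegative, even and convex in $u$. The value of a policy is affine in $\theta$, so for every $\pi$,
$$\Delta_{\theta+u}(\pi)+\Delta_{\theta-u}(\pi)=2\Delta_\theta(\pi)+S_\theta(u).\tag{1}$$

## 4 Smoothed Policy Identification in Linear MDPs

Our algorithm calls Force, the first-order regret algorithm of Wagenmaker et al. (2022a), whose guarantee is stated in Lemma A.1. It uses the constants
$$\beta=1000H,\qquad R=200\beta^2dH,\qquad c_0=10^{-3},\qquad B=Cd^4H^3\log^{7/2}(2dHK).$$

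**Algorithm 1: Replicated Independent Value Iteration (Rival).** For $\ell=1,2,\dots$, set $K=2^\ell$ and do the following.

1. Call Draw$(K)$, and let $\hat\pi$ be greedy for the resulting $Q$.
2. Hold $m_\ell=\lceil25\log(50\ell^2/\delta)\rceil$ independent votes. For each vote, obtain a new $(Q,V)$ from Draw$(K)$, play $\hat\pi$ for $\lceil CH^2/\epsilon\rceil$ episodes, and average
$$Z=\textstyle\sum_{h=1}^H\big(V_h(s_h)-Q_h(s_h,a_h)\big).$$
The vote is *yes* if the draw is admissible and the average is at most $\epsilon/2$.
3. Return $\hat\pi$ if at least three quarters of the votes are yes.

**Algorithm 2: Draw$(K)$.**

1. For each $h$, set $\Lambda_h=I/(dH)$ and collect batches as follows.
   - Run Force for $K$ episodes on the MDP truncated at action $a_h$, with the single reward $\min\{1,B\|\phi_h\|^2_{\Lambda_h^{-1}}\}$.
   - Store the step-$h$ features, rewards and next states $(\phi_k,r_k,s_k')$. Force does not see $r_k$ or $s'_k$.
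   - Compute $x=\sum_k\|\phi_k\|^2_{\Lambda_h^{-1}}$, then add $\sum_k\phi_k\phi_k^\top$ to $\Lambda_h$. Stop if $x\le1$.
2. Set $V_{H+1}=0$. For $h=H,\dots,1$, using all the data stored for step $h$ and a new Gaussian $z_h$, set
$$w_h=\Lambda_h^{-1}\textstyle\sum_k\phi_k\big(r_k+V_{h+1}(s_k')\big)+\beta\Lambda_h^{-1/2}z_h.$$
Let $Q_h$ be $g_h+\langle\phi,w_h\rangle$ clipped at $\pm3(H-h+1)$, and let $V_h=\max_aQ_h$.
3. Call the draw *admissible* if $K\ge8dHBR/(c_0\epsilon)$, or if $\Lambda_h\succeq RI$ for all $h$.

**Rival Description.** Apart from clipping, a draw is the exact optimal $Q$-function of the *true* dynamics under a reward $\theta+\xi$, where $\xi$ collects all the errors. Hence $\mathbb E_{\hat\pi}Z\approx\Delta_{\theta+\xi}(\hat\pi)$. Because $Z$ is nonnegative, about $1/\epsilon$ episodes suffice to compare its mean with $\epsilon$. Estimating a policy's value to that accuracy would take $1/\epsilon^2$.

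A bad policy stays bad under $\theta+\xi$ with constant probability, so it loses the vote. By (1), a good policy wins once $S_\theta(\xi)$ is small. The algorithm needs neither $\sigma$ nor $\lambda$.

### 4.1 Main Results

**Theorem 1.** *Rival is $(\epsilon,\delta)$-PAC on all linear MDPs, and its running time is polynomial in $d,H,|\mathcal A|$ and $\tau$. For any dynamics, if $\theta$ is drawn from a $\sigma$-smooth prior, then*
$$\mathbb E\tau\le\tilde O\Big(\frac{dH^4}{\sigma\sqrt\lambda\,\epsilon}+\frac{d^7H^8}{\epsilon}+\frac{d^5H^4}{\lambda}\Big)\log\frac1\delta .$$
*The middle term can be dropped if the dynamics have full rank.*

The parameter $\lambda$ appears because perturbing $\theta$ barely changes the reward along directions in which the features are tiny. Action perturbations avoid this.

**Theorem 2.** *On every linear MDP with $A$ actions, under the perturbation of Definition 3.3,*
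$$\mathbb E\tau\le\tilde O\Big(\frac{A\cdot\mathrm{poly}(d,H)}{\sigma\epsilon}\Big)\log\frac1\delta .$$

Thus $AH$ random numbers suffice, however large or hard to reach the state space is. Without smoothing, the leading term keeps the optimal dependence on $d$ and $\epsilon$ at fixed confidence.

**Proposition 3.** *On every linear MDP, $\mathbb E\tau\le\tilde O(d^2H^5/\epsilon^2+d^7H^8/\epsilon)\log(1/\delta)$.*

The next result concerns individual instances and involves no prior.

**Theorem 4.** *Fix any dynamics and $\delta$.*

*(a) For Lebesgue-almost every valid $\theta$, Rival satisfies $\mathbb E_\theta\tau=\tilde O(1/\epsilon)$, with a constant that depends on the instance.*

*(b) For $\alpha\in(1,2]$, the valid $\theta$ with $\limsup_{\epsilon\to0}\frac{\log\mathbb E_\theta\tau}{\log(1/\epsilon)}\ge\alpha$ form a set of Hausdorff dimension at most $dH-2+2/\alpha$.*

**Remark 4.1** (Comparison with Pedel). Corollary 1 of Wagenmaker and Jamieson (2022) scales with $\max_\pi\|\phi_{\pi,h}\|^2_{M^{-1}}/\max\{\Delta_\theta(\pi),\epsilon\}^2$ for some $M\in\Omega_h$. The vector $m=\mu_h(\mathcal S)$ satisfies $\langle\phi_{\pi,h},m\rangle=1=\|m\|_M$, so the numerator is at least $1$. Their policy set contains an $\epsilon$-optimal policy, so the bound is always at least $1/\epsilon^2$.

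### 4.2 Lower Bounds

Our lower bounds use Bernoulli rewards. Let $\Theta_\circ$ be the interior of the set of valid $\theta$ whose mean rewards lie in $[1/4,3/4]$. It contains every $\theta$ with $\max_h\|\theta_h-\mu_h(\mathcal S)/2\|_2<1/4$.

**Theorem 5.** *The following hold for all $(\epsilon,\delta)$-PAC algorithms, even those that know the dynamics and the prior.*

*(a) Take any dynamics and any smooth prior $p$ supported in $\Theta_\circ$. Suppose $\{p>0\}$ is connected and no policy is optimal throughout it. Then there is $\kappa>0$, depending only on the dynamics and $p$, such that*
$$\liminf_{\epsilon\to0}\ \epsilon\,\mathbb E\tau\ge\kappa\log(1/\delta).$$

*(b) For $d\ge2$, $\lambda\le1/(2d)$ and $\sigma\le1/(26\sqrt d)$, there are full-rank dynamics with parameter $\lambda$ and a $\sigma$-smooth prior such that, for all $\epsilon\le\sigma\sqrt\lambda/(dH)$,*
$$\mathbb E\tau\ge c\,\frac{dH}{\sigma\sqrt\lambda\,\epsilon}\log\frac1\delta .$$
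*Under action perturbations, a two-armed bandit gives $\mathbb E\tau\ge c\log(1/\delta)/(\sigma\epsilon)$ for $\epsilon<\sigma/16$.*

*(c) For each $\alpha\in(1,2]$, there are dynamics and a set of rewards of dimension $dH-2+2/\alpha$ on which $\mathbb E_\theta\tau=\Omega(\epsilon^{-\alpha})$.*

By Theorems 1 and 5(a), the average complexity is $\tilde\Theta(1/\epsilon)$ for every choice of dynamics that leaves something to learn. This holds whether the cost comes from rare near-ties or is spread evenly over all rewards.

### 4.3 Low-Regret Algorithms Are Quadratically Suboptimal

Wagenmaker and Jamieson (2022) separate low-regret algorithms from Pedel by a factor of $d$ on a specially built instance. The separation can be polynomial in $1/\epsilon$ and can survive smoothing. The mechanism is familiar from bandits on the sphere (Rusmevichientong and Tsitsiklis, 2010) and from linear control (Wagenmaker et al., 2021).

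**Proposition 6.** *There are dynamics with $d=3$ and $H=1$ such that the following holds for almost every $\theta\in\Theta_\circ$. Suppose an $(\epsilon,\delta)$-PAC algorithm has expected regret at most $C_1N^\gamma+C_2$ over its first $N$ episodes, for all $N$, with $C_1,C_2$ independent of $\epsilon$. Then $\mathbb E_\theta\tau=\Omega(\epsilon^{-1/\gamma})$.*

Taking $\gamma=1/2$ shows that minimax-optimal regret forces the rate $1/\epsilon^2$. Every algorithm satisfies the hypothesis with $\gamma=1$, so the exponent in Theorem 4(a) is optimal.

## 5 Smoothed Policy Identification with Unknown Features

Now suppose $\phi$ is unknown. The learner is given a finite class $\mathcal P$ of transition models that contains the true one. Each model factors as in Definition 3.1, with its own features. The reward is $r_h(s,a)+g_h(a)$, where $r_h$ is any known function into $[0,1]$ and $g$ follows Definition 3.3.

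The usual simulation lemma bounds the loss of a greedy policy by its Bellman error. After smoothing, the error enters squared.

**Lemma 5.1** (Quadratic simulation lemma). *Consider rank-$d$ dynamics and a bounded reward $r+g$. Let $Q'$ be any functions, possibly depending on $g$, with $V'_h=\max_aQ'_h$ and $V'_{H+1}=0$. Suppose*
$$|Q'_h-r_h-g_h-P_hV'_{h+1}|\le f_h,$$
*where the bounded functions $f_h$ do not depend on $g$. Let $\pi'$ be greedy for $Q'$. Then $\mathbb E_g[V^\star_0-V_0^{\pi'}]$ and $\mathbb E_g\mathbb E_{\pi^\star}\sum_h(V'_h-Q'_h)$ are both at most*
$$\frac{8dAH^2}{\sigma}\ \sup_\pi\mathbb E_\pi\sum_hf_h(s_h,a_h)^2 .$$

For one step and two actions, this is essentially the representation of squared loss as an average of cost-sensitive losses (Schervish, 1989).

**Theorem 7.** *Fix any $\mathcal P$, true model and $r$. Expectations are over $g$ and the data.*

*(a) There is an algorithm that uses*
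$$\mathrm{poly}(d,A,H)\cdot\tilde O\Big(\frac{\log|\mathcal P|}{\sigma\epsilon}\Big)$$
*episodes and returns a policy of expected suboptimality at most $\epsilon$.*

*(b) There is an algorithm that is $(\epsilon,\delta)$-PAC on $\mathcal P$ for every $g$ and satisfies*
$$\mathbb E\tau\le\mathrm{poly}(d,A,H)\cdot\tilde O\Big(\frac{\log(|\mathcal P|/\delta)}{\sqrt\sigma\,\epsilon^{3/2}}\Big).$$

*(c) For $\epsilon\le\sigma\le1/36$, there is a problem with $d=A=2$, $H=3$ and $|\mathcal P|\le3\sqrt{\sigma/\epsilon}$ on which, for every $g$, every $(\epsilon,\delta)$-PAC algorithm has $\mathbb E\tau\ge c\log(1/\delta)/(\sqrt\sigma\,\epsilon^{3/2})$.*

The two exponents differ because the learner's actual error is independent of $g$, and so is rarely concentrated where actions are nearly tied. A PAC learner must also rule out models that differ from the truth exactly there. A class of unknown features can contain such a model for every $g$.

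## 6 Conclusion

The rate $1/\epsilon^2$ describes a null set of linear MDPs. The typical rate is $1/\epsilon$, and an efficient algorithm attains it while remaining correct on every instance.

Several questions remain. The leading term of Theorem 1 exceeds our lower bound by $H^3$, and the other polynomial factors are not optimized. The algorithms of Section 5 are not computationally efficient. Finally, a particular structured reward may lie in the exceptional set, which motivates smoothing the transitions instead.

## A Technical Results

**Lemma A.1** (Wagenmaker et al., 2022a). *Consider linear dynamics and a known deterministic reward in $[0,1]$, not necessarily linear. With probability at least $1-\delta'$, the computationally efficient version of Force has regret at most*
$$C\sqrt{d^4H^3V_0^\star K\iota^3}+Cd^4H^3\iota^{7/2},\qquad \iota=\log(2dHK/\delta'),$$
*over $K$ episodes. Its running time is polynomial in $d,H,K,|\mathcal A|$.*

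**Lemma A.2.** *Let $S$ be convex and Lipschitz. Then $\mathbb ES(\Sigma^{1/2}z)$ is nondecreasing in $\Sigma$. If $v_i$ are fixed vectors, $\eta_i$ are martingale differences with $|\eta_i|\le b$, and $2b^2\sum_iv_iv_i^\top\preceq\Sigma$, then $\mathbb ES(\sum_i\eta_iv_i)\le\mathbb ES(\Sigma^{1/2}z)$.*

*Proof.* Increasing $\Sigma$ adds an independent centered vector, so the first claim is Jensen's inequality. Among centered variables in $[-b,b]$, a uniform sign times $b$ maximizes the mean of any convex function. Replace the $\eta_i$ by independent such variables, starting from the last. For a scalar Gaussian $\zeta$ we have $\operatorname{sign}\zeta=\mathbb E[\zeta\mid\operatorname{sign}\zeta]/\mathbb E|\zeta|$ and $(\mathbb E|\zeta|)^{-2}<2$. Jensen's inequality and the first claim finish the proof. ∎

**Lemma A.3.** *Draw$(K)$ uses at most $CdHK\log(2dHK)$ episodes. With probability at least $0.99$, the event*
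$$\mathcal E:\qquad\sup_\pi\mathbb E_\pi\min\{1/B,\|\phi_h\|^2_{\Lambda_h^{-1}}\}\le8/K\quad\text{for all }h$$
*holds. On $\mathcal E$, for all $h$ and $\pi$:*

*(a) $\mathbb E_\pi\|\phi_h\|^2_{\Lambda_h^{-1}}\le8dHB/K$.*

*(b) $\mathbb E_\pi\|\phi_h\|_{\Lambda_h^{-1}}\le\sqrt{8/K}+8B\sqrt{dH}/K$.*

*(c) If $K>8B/\lambda$, then $\mathbb E_\pi\|\phi_h\|^2_{\Lambda_h^{-1}}\le8/K$ and $\operatorname{tr}(\Lambda_h^{-1}|_{L_h})\le8/(\lambda K)$.*

*Proof.* Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, every batch but the last at least doubles $\det\Lambda_h$. After $j$ such batches, the trace bound on the determinant gives $2^j\le(1+jKH)^d$. So each step uses at most $J=Cd\log(2dHK)$ batches.

Run Force with $\delta'=1/(200HJ)$. In a given batch, let $u_k$ be the exploration rewards, $\bar u_k$ their conditional means, and $U$ the optimal value. Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\sum_k(\bar u_k/2-u_k)$ is a supermartingale. Hence $\sum u_k\ge\frac12\sum\bar u_k-\log(1/\delta')$ with probability $1-\delta'$. Combining this with Lemma A.1, the AM–GM inequality and a union bound, with probability $0.99$ every batch satisfies $\sum u_k\ge KU/4-B$.

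In the last batch $\sum u_k\le B$, so $U\le8B/K$. The final update only increases $\Lambda_h$, so $\mathcal E$ holds.

Parts (a) and (b) follow by splitting according to whether $\|\phi_h\|^2_{\Lambda_h^{-1}}\le1/B$, and using $\|\phi_h\|^2_{\Lambda_h^{-1}}\le dH$.

For (c), step-$h$ features lie in $L_h$ almost surely, so $\Lambda_h$ preserves $L_h$. By the definition of $\lambda$,
$$\sup_\pi\mathbb E_\pi\|\phi_h\|^2_{\Lambda_h^{-1}}\ge\lambda\operatorname{tr}(\Lambda_h^{-1}|_{L_h}).\tag{2}$$
Let $m$ be the top eigenvalue of $\Lambda_h^{-1}|_{L_h}$. If $m>1/B$, then $\min\{1/B,x\}\ge x/(Bm)$ for $x\le m$. Then $\mathcal E$ and (2) give $8/K\ge\lambda/B$, a contradiction. So the truncation in $\mathcal E$ is inactive, and (2) gives the trace bound. ∎

## B Correctness and Sample Complexity of Rival

### B.1 Properties of a Single Draw

Let $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_H)$, and let $\mathcal G$ be generated by the truncated trajectories and the randomness of Force. The law of $\Lambda$ depends on the dynamics but not on $\theta$ or $g$. Given $\mathcal G$, the stored pairs $(r_k,s_k')$ are independent samples from their state-action pairs, because exploration never looks at them. Define
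$$\bar w_h=\theta_h+\int V_{h+1}\,d\mu_h,\qquad\xi_h=w_h-\bar w_h,\qquad\Gamma_K=\mathbb E\big[\mathbf 1_{\mathcal E}\,S_\theta(6\beta\Lambda^{-1/2}z)\big].$$

**Lemma B.1.** *(a) $\mathbb P(\|\xi\|_\Lambda^2>R)\le0.01$. (b) For every fixed $y$, $\mathbb P(\langle y,\xi\rangle\ge0)\ge0.46$. (c) $\mathbb E[\mathbf 1_{\mathcal E}S_\theta(2\xi)]\le\Gamma_K$.*

*Proof.* Condition on $\mathcal G$. Write $\xi=\xi^1+\xi^2+\xi^3$, where
$$\xi^1_h=\Lambda_h^{-1}\sum_k\phi_k\eta_k,\qquad\xi_h^2=-\frac{\Lambda_h^{-1}\bar w_h}{dH},\qquad\xi_h^3=\beta\Lambda_h^{-1/2}z_h,$$
and $\eta_k=r_k+V_{h+1}(s'_k)-\langle\phi_k,\bar w_h\rangle$. Reveal the $z_h$ first, and then the samples in the order $h=H,\dots,1$. The $\eta_k$ are then martingale differences bounded by $6H$. Their coefficient vectors in $\xi^1$ are fixed, with outer products summing to at most $\Lambda^{-1}$. Also $\|\bar w_h\|_2\le3H\sqrt d$ and $\Lambda_h\succeq I/(dH)$, so $\|\xi^2\|_\Lambda\le3H$.

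(a) We have $\mathbb E\|\xi\|_\Lambda^2\le(6H+3H+\beta)^2dH\le2\beta^2dH$. Apply Markov's inequality.

(b) Let $v=\|y\|_{\Lambda^{-1}}$. By Chebyshev's inequality, $|\langle y,\xi^1+\xi^2\rangle|\le63Hv$ with probability at least $0.99$. The variable $\langle y,\xi^3\rangle\sim N(0,\beta^2v^2)$ is at least $63Hv$ with probability at least $0.47$.

(c) By convexity, $S_\theta(2\xi)\le\frac13\sum_iS_\theta(6\xi^i)$. Each term has mean at most $\mathbb ES_\theta(6\beta\Lambda^{-1/2}z)$. For $i=3$ this is an equality, and for $i=1$ it is Lemma A.2. For $i=2$, fix the value of $\xi^2$ and multiply it by a random sign, which leaves $S_\theta$ unchanged. Lemma A.2 then applies because $\xi^2(\xi^2)^\top\preceq9H^2\Lambda^{-1}$. ∎

Call a draw *regular* if $\mathcal E$ holds and $\|\xi\|_\Lambda^2\le R$. This has probability at least $0.98$.

**Lemma B.2.** *For a regular admissible draw and any policy $\pi$,*
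$$|\mathbb E_\pi Z-\Delta_{\theta+\xi}(\pi)|\le2c_0\epsilon.$$
*The greedy policy $\hat\pi$ of the draw satisfies $\Delta_\theta(\hat\pi)\le S_\theta(2\xi)+4c_0\epsilon$.*

*Proof.* Let $\chi_h(s,a)$ be the change made by clipping. Then
$$Q_h=g_h+\langle\phi,\theta_h+\xi_h\rangle+\chi_h+P_hV_{h+1}.$$
So $Q$ is the optimal $Q$-function for the reward $g+\langle\phi,\theta+\xi\rangle+\chi$. By telescoping, $\mathbb E_\pi Z$ is the suboptimality of $\pi$ for that reward. It therefore suffices to show that $\sup_\pi\mathbb E_\pi\sum_h|\chi_h|\le c_0\epsilon$.

Since $|g_h+\langle\phi,\bar w_h\rangle|\le3(H-h+1)-1$, we have
$$|\chi_h|\le(|\langle\phi,\xi_h\rangle|-1)_+\le\|\phi\|^2_{\Lambda_h^{-1}}\|\xi_h\|^2_{\Lambda_h}.$$
If $\Lambda\succeq RI$, the middle expression is zero. Otherwise Lemma A.3(a) and admissibility give the bound $8dHBR/K\le c_0\epsilon$.

Under $\hat\pi$ we have $Z=0$, so $\Delta_{\theta+\xi}(\hat\pi)\le2c_0\epsilon$. Apply (1) with center $\theta+\xi$, first to $\hat\pi$ and then to $\pi^\star$:
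$$\Delta_\theta(\hat\pi)\le4c_0\epsilon+S_{\theta+\xi}(\xi),\qquad S_{\theta+\xi}(\xi)\le\Delta_{\theta+2\xi}(\pi^\star).$$
Finally, $\Delta_{\theta+2\xi}(\pi^\star)\le S_\theta(2\xi)$ by (1) with center $\theta$. ∎

### B.2 Correctness and Stopping Time

Since $Z\in[0,6H^2]$, the multiplicative Chernoff bound gives the following for large enough $C$, each with probability at least $0.99$. The average in a vote exceeds $\epsilon/2$ if $\mathbb E_{\hat\pi}Z\ge0.9\epsilon$, and is at most $\epsilon/2$ if $\mathbb E_{\hat\pi}Z\le0.31\epsilon$.

**Lemma B.3.** *Rival returns a policy that is not $\epsilon$-optimal with probability at most $\delta$.*

*Proof.* Condition on a candidate with $\Delta_\theta(\hat\pi)>\epsilon$, and put $y=\phi_{\pi^\star}-\phi_{\hat\pi}$. Then $\Delta_{\theta+\xi}(\hat\pi)\ge\Delta_\theta(\hat\pi)+\langle y,\xi\rangle$. With probability at least $0.44$, a new draw is regular and has $\langle y,\xi\rangle\ge0$. Such a draw is either inadmissible or, by Lemma B.2, has $\mathbb E_{\hat\pi}Z\ge0.9\epsilon$.

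So each vote is yes with probability at most $0.6$. By Hoeffding's inequality, the candidate is returned with probability at most $e^{-0.045m_\ell}\le\delta/(50\ell^2)$. Sum over $\ell$. ∎

Call $K$ *sufficient* if $\Gamma_K\le c_0\epsilon$ and $\mathcal E$ implies admissibility. Let $K_\star\ge2$ be the least power of two from which on all powers of two are sufficient.

**Lemma B.4.** *On every instance, $K_\star\le K_{\max}=\tilde O(dH^4/\epsilon^2+d^6H^7/\epsilon)$, and*
$$\mathbb E\tau\le\tilde O(dHK_\star+H^2/\epsilon)\log(1/\delta).$$

*Proof.* All draws are admissible once $K$ exceeds a threshold of order $\tilde O(d^6H^7/\epsilon)$. Since $S_\theta(u)\le2\sup_\pi|\langle\phi_\pi,u\rangle|$, Lemma A.3(b) gives
$$\Gamma_K\le12\beta H\sqrt d\,\big(\sqrt{8/K}+8B\sqrt{dH}/K\big).$$
This proves the first claim.

Let $K$ be sufficient. By Lemma B.1(c) and Markov's inequality, with probability at least $0.97$ a draw is regular, is admissible, and has $S_\theta(\xi)\le S_\theta(2\xi)\le100c_0\epsilon$. If the candidate's draw has these properties, then $\Delta_\theta(\hat\pi)\le104c_0\epsilon$. If a voting draw has them too, then (1) and Lemma B.2 give
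$$\mathbb E_{\hat\pi}Z\le(208+100+2)c_0\epsilon=0.31\epsilon.$$
Each vote on such a candidate is therefore yes with probability at least $0.96$. By Hoeffding's inequality, the round stops with probability at least $0.95$ overall.

Round $\ell$ costs at most $Cm_\ell\big(dH2^\ell\log(dH2^{\ell+1})+H^2/\epsilon\big)$ episodes. The $j$-th round after $K_\star$ is reached with probability at most $0.05^j$. Summing proves the second claim. ∎

Lemmas B.3 and B.4 prove the PAC property and Proposition 3. The running time follows from Lemma A.1.

**Lemma B.5.** *Let $\theta$ or $g$ be random. Suppose that for all $K\ge K_0\ge1$, the event $\mathcal E$ implies admissibility and $\mathbb E\Gamma_K\le G\,\mathrm{polylog}(dHK)/K$. Then*
$$\mathbb E\tau\le\tilde O\big(dHG/\epsilon+dHK_0+H^2/\epsilon\big)\log(1/\delta).$$

*Proof.* We have $K_\star\le2K_0+\sum_K2K\,\mathbf 1\{\Gamma_K>c_0\epsilon\}$, where the sum is over powers of two in $[K_0,K_{\max}]$. By Markov's inequality, each of these logarithmically many terms has mean $\tilde O(G/\epsilon)$. Apply Lemma B.4. ∎

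## C Bounding the Smoothed Curvature

The function $F$ depends only on the projection of its argument onto $L=\prod_hL_h$. In $\Gamma_K$ we may therefore replace $6\beta\Lambda^{-1/2}z$ by $\Sigma^{1/2}z$, where $\Sigma$ equals $36\beta^2\Lambda^{-1}$ on $L$ and zero on $L^\perp$. On $\mathcal E$, when $K>8B/\lambda$, Lemma A.3(c) and Jensen's inequality give
$$\sup_\pi\|\phi_\pi\|_\Sigma^2\le\frac{288\beta^2H}{K},\qquad\operatorname{tr}\Sigma\le\frac{288\beta^2H}{\lambda K}.\tag{3}$$

### C.1 Proof of Theorem 1

Let $\bar F(u)=\int F(\theta+u)p(\theta)\,d\theta$. Since $F$ is Lipschitz and $p$ is $C^1$ with compact support, $\bar F$ has the bounded continuous Hessian
$$\nabla^2\bar F(u)=-\int\nabla F(\theta+u)\nabla p(\theta)^\top d\theta.$$
Two applications of Cauchy–Schwarz give, for every $u$,
$$\operatorname{tr}(\Sigma\nabla^2\bar F(u))\le\sup_\pi\|\phi_\pi\|_\Sigma\int\|\nabla p\|_\Sigma\le\sup_\pi\|\phi_\pi\|_\Sigma\,\frac{\sqrt{\operatorname{tr}\Sigma}}{\sigma}.$$
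For fixed $\Sigma$, the heat equation gives
$$\mathbb E_{\theta,z}S_\theta(\Sigma^{1/2}z)=2\big(\mathbb E\bar F(\Sigma^{1/2}z)-\bar F(0)\big)=\int_0^1\mathbb E\operatorname{tr}\big(\Sigma\nabla^2\bar F(\sqrt t\,\Sigma^{1/2}z)\big)\,dt .$$
The matrix $\Sigma$ is independent of $\theta$, so (3) yields
$$\mathbb E\Gamma_K\le\frac{288\beta^2H}{\sigma\sqrt\lambda\,K}\qquad\text{for }K>8B/\lambda.$$
Apply Lemma B.5 with $G=CH^3/(\sigma\sqrt\lambda)$ and $K_0=\tilde O(d^4H^3/\lambda+d^6H^7/\epsilon)$.

Under full rank, Lemma A.3(c) gives $\Lambda\succeq(\lambda K/8)I$ on $\mathcal E$. Admissibility then already holds with $K_0=\tilde O(d^4H^3/\lambda)$. ∎

### C.2 Proof of Theorem 4

Put $n=dH$, and let $\nu$ be the distributional Laplacian of $F$. It is a nonnegative Radon measure because $F$ is convex. Write $\nu_\theta(r)$ for its mass on the ball of radius $r$ about $\theta$. Since $F$ is Lipschitz, integrating against a cutoff function gives $\nu_\theta(r)=O(r^{n-1})$.

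Fix $s\in(n-1,n]$. For any Radon measure, the set
$$X_s=\{\theta:\limsup_{r\to0}\nu_\theta(r)/r^s=\infty\}$$
has zero $s$-dimensional Hausdorff measure (Mattila, 1995, Theorem 6.9). For $\theta\notin X_s$, we have $\nu_\theta(r)\le C_\theta r^s$ for all $r>0$. Let $\varphi_t$ be the density of $N(0,tI)$. Integrating over its level sets gives $(\varphi_t*\nu)(\theta)\le C_\theta't^{(s-n)/2}$. Hence
$$\mathbb ES_\theta(rz)=\int_0^{r^2}(\varphi_t*\nu)(\theta)\,dt\le C_\theta''\,r^{s-n+2}.$$
By (3) and Lemma A.2, $\Gamma_K=O(K^{-(s-n+2)/2})$. Lemma B.4 now gives $\mathbb E_\theta\tau=\tilde O(\epsilon^{-2/(s-n+2)})$.

Taking $s=n$ proves (a). The set in (b) lies in $X_s$ for every $s\in(n-2+2/\alpha,n]$, which proves (b). ∎

### C.3 Proofs of Lemma 5.1 and Theorem 2

Let $\mathrm{gap}_h(s)$ be the difference between the two largest entries of $Q_h^\star(s,\cdot)$.

**Lemma C.1.** *For any function $\omega\ge0$ on states that does not depend on $g$,*
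$$\mathbb E_g\sup_\pi\mathbb E_\pi\big[\omega(s_h)\mathbf 1\{\mathrm{gap}_h(s_h)\le2\omega(s_h)\}\big]\le\frac{4dA}{\sigma}\sup_\pi\mathbb E_\pi\,\omega(s_h)^2 .$$

*Proof.* The quantity $Q^\star_h(s,a)-g_h(a)$ depends only on later bonuses. Given all other bonuses, action $a$ therefore leads by an amount in $[0,t]$ with probability at most $t/\sigma$. So $\mathbb P_g(\mathrm{gap}_h(s)\le t)\le At/\sigma$ for every $s$.

For $h\ge2$ we use a barycentric spanner (Awerbuch and Kleinberg, 2008). Choose at most $d$ policies $\pi_i$ whose vectors $\phi_{\pi_i,h-1}$ form a basis of the span of all $\phi_{\pi,h-1}$, with at least half the supremal volume. By Cramer's rule, every $\phi_{\pi,h-1}$ has coefficients in $[-2,2]$ in this basis. The law of $s_h$ is linear in $\phi_{\pi,h-1}$, so
$$\mathbb P_\pi(s_h\in\cdot)\le2\textstyle\sum_i\mathbb P_{\pi_i}(s_h\in\cdot).$$
For $h=1$ this is trivial. The $\pi_i$ do not depend on $g$, so Fubini's theorem finishes the proof. ∎

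*Proof of Lemma 5.1.* Let $\omega_h(s)=\max_\pi\mathbb E_\pi[\sum_{j\ge h}f_j\mid s_h=s]$. Backward induction gives $|Q_h'-Q_h^\star|(s,a)\le\omega_h(s)$. One Markov policy attains this maximum at all states. Following any policy until step $h$ and that one afterwards, Jensen's inequality and Cauchy–Schwarz give
$$\sup_\pi\mathbb E_\pi\,\omega_h(s_h)^2\le H\sup_\pi\mathbb E_\pi\textstyle\sum_jf_j^2.\tag{4}$$
At a state $s$, an action that is greedy for one of $Q'_h,Q_h^\star$ loses at most
$$2\omega_h(s)\,\mathbf 1\{\mathrm{gap}_h(s)\le2\omega_h(s)\}\tag{5}$$
under the other. Both quantities in the lemma are expected sums of such losses, the first by the performance difference identity. Apply Lemma C.1 and (4), and sum over $h$. ∎

*Proof of Theorem 2.* By (1), $S_\theta(u)=\Delta_{\theta+u}(\pi^\star)+\Delta_{\theta-u}(\pi^\star)$. Apply Lemma 5.1 to the optimal $Q$-functions for $\theta\pm u$, with $f_h=|\langle\phi,u_h\rangle|$. On $\mathcal E$, Lemma A.3(a) gives
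$$\mathbb E_gS_\theta(u)\le\frac{16dAH^2}{\sigma}\cdot\frac{8dHB}{K}\,\|u\|_\Lambda^2 .$$
The vector $u=6\beta\Lambda^{-1/2}z$ is independent of $g$, and $\mathbb E\|u\|^2_\Lambda=36\beta^2dH$. Apply Lemma B.5 with $G=CAd^7H^9/\sigma$ and $K_0=\tilde O(d^6H^7/\epsilon)$. ∎

## D Lower Bounds

**Lemma D.1.** *Let the instances $\mathcal M_\pm$ be obtained from $\mathcal M$ by shifting the means of some observed Bernoulli variables by $\pm x$, where $x$ may vary with the variable and all means lie in $[1/4,3/4]$. Suppose no policy is $\epsilon$-optimal for both $\mathcal M_+$ and $\mathcal M_-$. Let $X_k$ be the sum of $x^2$ over the variables observed in episode $k$. Then any $(\epsilon,\delta)$-PAC algorithm with $N=\lfloor2\mathbb E_{\mathcal M}\tau\rfloor<\infty$ satisfies*
$$\mathbb E_{\mathcal M}\textstyle\sum_{k\le\tau\wedge N}X_k\ge\frac1{48}\log(1/\delta).$$

*Proof.* By Markov's inequality, $\mathbb P_{\mathcal M}(\tau\le N)\ge1/2$. So for one of the signs, the event that $\tau\le N$ and the output is not $\epsilon$-optimal for $\mathcal M_\pm$ has probability at least $1/4$ under $\mathcal M$. Under $\mathcal M_\pm$ it has probability at most $\delta$.

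By data processing, as in Kaufmann et al. (2016), the KL divergence between the histories up to $\tau\wedge N$ is at least $\frac14\log\frac1\delta-\log2\ge\frac18\log\frac1\delta$. Each observation contributes at most $6x^2$ to this divergence. ∎

By (1), the lemma applies to $\theta,\theta\pm u\in\Theta_\circ$ whenever $S_\theta(u)>2\epsilon$. In that case $X_k=\sum_h\langle\phi_h,u_h\rangle^2\le\|u\|_2^2$.

### D.1 Proof of Theorem 5

**(a)** Fix a unit vector $v$. For $y\perp v$, let $\nu_y$ be the second-derivative measure of $t\mapsto F(y+tv)$, and put
$$I(v)=\iint p(y+tv)\,d\nu_y(t)\,dy=-\int\partial_vF\,\partial_vp .$$
If $I(v)=0$ for all $v$, the distributional Hessian of $F$ vanishes on the connected open set $\{p>0\}$, so $F$ is affine there. A policy that is optimal at one point of this set is then optimal throughout it, contrary to assumption. So we may choose $v$ with $I(v)>0$.

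Fix a line with $\nu_y\ne0$, and write $p(t)$ for $p(y+tv)$. We have
$$S_{y+tv}(rv)=\int(r-|x-t|)_+\,d\nu_y(x).$$
Let $r(t)$ be the radius at which this equals $2\epsilon$, a critical radius in the spirit of Shen (1995). It is $1$-Lipschitz, because the tent of radius $r+|t-t'|$ at $t'$ dominates the tent of radius $r$ at $t$.

Let $r_0>0$ be the distance from the support of $p$ to the complement of $\Theta_\circ$. By convexity, $u=2r(t)v$ has second difference at least $4\epsilon$. When $p(t)>0$ and $2r(t)<r_0$, Lemma D.1 therefore gives
$$\mathbb E_{y+tv}\tau\ge\frac{\log(1/\delta)}{192\,r(t)^2}.$$
By the definition of $r(t)$ and Fubini's theorem,
$$2\epsilon\int_{2r(t)<r_0}\frac{p(t)}{r(t)^2}\,dt=\int\bigg[\int_{2r(t)<r_0}\frac{(r(t)-|x-t|)_+}{r(t)^2}\,p(t)\,dt\bigg]d\nu_y(x).$$
For $x$ in the support of $\nu_y$, we have $r(x)\to0$ as $\epsilon\to0$. When $|t-x|\le r(x)/4$, we have $r(t)-|x-t|\ge r(x)/2$ and $r(t)\le5r(x)/4$. So the bracket has limit inferior at least $\frac4{25}p(x)$. Fatou's lemma in $x$ and $y$ proves the claim with $\kappa=I(v)/2400$.

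**(b)** Take one state, $\mathcal A=\{\pm1\}^{d-1}$ and $\phi(a)=(1/\sqrt2,\sqrt\lambda\,a)$, with $\mu_h=(\sqrt2,0,\dots,0)$. These dynamics have full rank and parameter $\lambda$. Use the $\cos^2$ prior centered at $\theta_h=\mu_h/2$, so that $\|\theta_h-\mu_h/2\|_2\le1/8$. Up to a linear term,
$$F(\theta)=\sqrt\lambda\textstyle\sum_h\sum_{i\ge2}|\theta_{h,i}|.$$
Let $t=\epsilon/\sqrt\lambda\le\sigma/(dH)$. Each of these $(d-1)H$ coordinates independently lies in $[-t,t]$ with probability at least $t/(3\sigma)$. So at least one does with probability at least $c\,dHt/\sigma$.

In that case let $u$ have length $3t<1/8$ along that coordinate. Then $S_\theta(u)\ge4\epsilon$ and $X_k=9\epsilon^2$, so $\mathbb E_\theta\tau\ge c\log(1/\delta)/\epsilon^2$. Multiplying the two bounds gives the claim.

For action perturbations, take two arms with standard basis features and $\theta=(1/2,1/2)$. With probability at least $\epsilon/\sigma$, the two bonuses differ by at most $\epsilon$. Then $u=(4\epsilon,0)$ has $S_\theta(u)\ge3\epsilon$, and Lemma D.1 applies.

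**(c)** Let $q=2/\alpha-1\in[0,1)$. Take a self-similar Cantor set $T\subset[0,1]$ of dimension $q$, or a point if $q=0$. Its natural probability measure $m$ satisfies $m([t-r,t+r])\ge c_qr^q$ for $t\in T$ and $r\le1$. Let $W(a)$ be the integral over $[0,a]$ of the quantile function of $m$, so that
$$f(t):=\max_{a\in[0,1]}\{at-W(a)\}=\int(t-x)_+\,dm(x).$$
Take one state, $H=1$, $\mathcal A=[0,1]$ and $\phi(a)=(1,a,-W(a))/\sqrt3$. For $\theta=(\theta^{(1)},\theta^{(2)},\theta^{(3)})$ with $\theta^{(3)}>0$,
$$\sqrt3\,F(\theta)=\theta^{(1)}+\theta^{(3)}f(\theta^{(2)}/\theta^{(3)}).$$
Those $\theta\in\Theta_\circ$ with $\theta^{(3)}>0$ and $\theta^{(2)}/\theta^{(3)}\in T$ form a set of dimension $2+q=dH-2+2/\alpha$. Since $f''=m$, each such $\theta$ has $S_\theta((0,r,0))\ge c_\theta r^{1+q}$ for small $r$. Lemma D.1, with $r$ of order $\epsilon^{1/(1+q)}$, gives $\mathbb E_\theta\tau=\Omega(\epsilon^{-\alpha})$. ∎

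### D.2 Proof of Proposition 6

Let $\mathcal A$ be the unit circle and $\phi(a)=(1,a)/\sqrt2$. Write $\theta=\sqrt2(b,\vartheta)$, and suppose $\vartheta\ne0$. Then $F(\theta)=b+\|\vartheta\|$.

Take $u=\sqrt2(0,v)$ with $v\perp\vartheta$ and $\|v\|^2=8\epsilon\|\vartheta\|$. For small $\epsilon$, we have $\theta\pm u\in\Theta_\circ$ and
$$S_\theta(u)=2\big(\sqrt{\|\vartheta\|^2+8\epsilon\|\vartheta\|}-\|\vartheta\|\big)>2\epsilon.$$
An action at angle $\psi$ from $\vartheta$ has regret $\|\vartheta\|(1-\cos\psi)$. It contributes $X_k=8\epsilon\|\vartheta\|\sin^2\psi$, which is at most $16\epsilon$ times that regret. Lemma D.1 therefore gives
$$C_1(2\mathbb E_\theta\tau)^\gamma+C_2\ge\frac{\log(1/\delta)}{768\,\epsilon}.\qquad∎$$

## E Low-Rank MDPs

Let $P$ be the true model. Let $D^2(p,q)=\int(\sqrt{dp}-\sqrt{dq})^2\le2$ be the squared Hellinger distance, and define
$$\mathcal D_\pi(P',P'')=\mathbb E_\pi^{P'}\textstyle\sum_hD^2\big(P_h'(\cdot|s_h,a_h),P_h''(\cdot|s_h,a_h)\big).$$
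For $f\in[0,1]$, the triangle inequality in $L_2$ gives $\sqrt{\mathbb E_qf}\le\sqrt{\mathbb E_pf}+D(p,q)$. Hence $\mathbb E_qf\le(1+1/H)\mathbb E_pf+2HD^2(p,q)$. Applying this one step at a time shows that, for any $f(s_h,a_h)\in[0,1]$,
$$\mathbb E_\pi^{P'}f\le3\,\mathbb E_\pi^Pf+6H\,\mathcal D_\pi(P,P').\tag{6}$$
Taking $f=D^2(P'_h,P''_h)/2$, summing over $h$, and using the triangle inequality for $D$ gives
$$\mathcal D_\pi(P',P'')\le24H^2\max\{\mathcal D_\pi(P,P'),\mathcal D_\pi(P,P'')\}.\tag{7}$$

### E.1 Learning the Model

The next argument follows the elimination scheme of Jiang et al. (2017), with likelihood tests as in Agarwal et al. (2020).

**Lemma E.1.** *For $\eta,\delta'\in(0,1)$, there is a procedure that ignores rewards, uses at most $\mathrm{poly}(d,A,H,\log\frac1\eta)\log(|\mathcal P|/\delta')/\eta$ episodes, and returns a set $\mathcal P'\subseteq\mathcal P$. With probability at least $1-\delta'$, we have $P\in\mathcal P'$ and $\sup_\pi\mathcal D_\pi(P,P')\le\eta$ for all $P'\in\mathcal P'$.*

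*Proof.* Set
$$J=\lceil CdH\log(2dH/\eta)\rceil,\quad\iota=\log(2|\mathcal P|HJ/\delta'),\quad\eta'=\frac{\eta}{24H^3},\quad n=\Big\lceil\frac{3\sqrt{2J}A\iota}{\eta'}\Big\rceil.$$
Start from $\mathcal P'=\mathcal P$ and repeat the following for at most $J$ rounds. Find $\pi$ and $P',P''\in\mathcal P'$ with $\mathcal D_\pi(P',P'')>\eta$, and stop if there are none. For each $h$, collect $n$ step-$h$ transitions by following $\pi$ to $s_h$ and then acting uniformly. Delete every model whose log-likelihood on these transitions is more than $\iota$ below the best in $\mathcal P$.

Apply Markov's inequality to each likelihood ratio and to its square root, and take a union bound. With probability $1-\delta'$, $P$ is never deleted, and every survivor $P'$ of a round satisfies
$$\mathbb E_\pi^P\max_aD^2(P_h,P_h')(s_h,a)\le3A\iota/n\quad\text{for all }h.$$
It remains to show that the procedure then stops before round $J$.

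By (7), in round $t$ there are a surviving model $P^t$ and a step $h$ such that $f_t=\max_aD^2(P_h,P_h^t)$ has $\mathbb E^P_{\pi_t}f_t(s_h)>\eta'$. Its mean under each earlier policy is at most $3A\iota/n$. We can write $\mathbb E^P_{\pi_i}f_t(s_h)=\langle x_i,y_t\rangle$, where $x_i=\phi_{\pi_i,h-1}$ and $\|y_t\|_2\le2\sqrt d$. For $h=1$, take the scalar $x_i=1$.

Among the rounds assigned to the same $h$, let $M_t=\frac{\eta'^2}{8d}I+\sum_{i<t}x_ix_i^\top$. The choice of $n$ gives $\|y_t\|_{M_t}\le\eta'$, so $\|x_t\|_{M_t^{-1}}>1$. Each such round thus doubles $\det M_t$, which can happen only $O(d\log(d/\eta'))$ times. Summing over $h$ gives fewer than $J$ rounds. ∎

### E.2 Proof of Theorem 7

Let $Q'$ be the optimal $Q$-function of a model $P'$. Its values lie in $[0,2H]$, and total variation is at most $D$. So its Bellman error under $P$ is at most $f_h=2HD(P_h,P_h')$, which does not depend on $g$. On the event of Lemma E.1, $\sup_\pi\mathbb E_\pi\sum_hf_h^2\le4H^2\eta$ for all $P'\in\mathcal P'$.

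**(a)** Run Lemma E.1 with $\eta=\sigma\epsilon/(64dAH^4)$ and $\delta'=\epsilon/(4H)$. Pick a survivor without looking at $g$, or any model if none survives, and return its optimal policy. By Lemma 5.1, the expected suboptimality is at most $32dAH^4\eta/\sigma+2H\delta'=\epsilon$.

**(b)** For $\ell=1,2,\dots$, run Lemma E.1 afresh with $\eta=2^{-\ell}$ and $\delta'=\delta/(2\ell^2)$. Stop when some policy is $\epsilon$-optimal for every survivor, and return it. The output is wrong with probability at most $\delta$.

To bound the stopping time, let
$$N(t)=\textstyle\sum_h\mathbb P_{\pi^\star}(\mathrm{gap}_h(s_h)\le t),\qquad t_\star=\sup\{t\le1:tN(t)\le\epsilon/6\}.$$
Note that $t_\star\ge\epsilon/(6H)$. The suboptimality of $\pi^\star$ in a survivor $P'$ is $\mathbb E_{\pi^\star}^{P'}\sum_h(V_h'-Q_h')$. The loss (5) is at most $t\,\mathbf 1\{\mathrm{gap}_h\le t\}+4\omega_h^2/t$. By (6) and (4), for $t\le1$ this suboptimality is therefore at most
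$$3tN(t)+48H^4\eta/t+12H^3\eta\le3tN(t)+60H^4\eta/t.$$
Taking $t=t_\star/2$ shows that every round with $\eta\le\epsilon t_\star/(240H^4)$ stops with probability at least $1-\delta$. Given $g$, the expected cost is thus
$$\mathrm{poly}(d,A,H)\cdot\tilde O\big(\log(|\mathcal P|/\delta)/(\epsilon t_\star)\big).$$

Lemma C.1 with $\omega=t/2$ gives $\mathbb E_gN(t)\le2dAHt/\sigma$. Hence $\mathbb P_g(t_\star<t)\le12dAHt^2/(\sigma\epsilon)$ for $t\le1$. Integrating this tail gives
$$\mathbb E_g[1/t_\star]\le1+2\sqrt{12dAH/(\sigma\epsilon)},$$
which proves (b).

**(c)** The first step leads to a state $x$ that is uniform on $[-1,1]$. From $x$, action $0$ reaches a winning state with probability $1/2$, and action $1$ reaches it with probability $1/2+\sigma x$. Otherwise a losing state is reached. The reward $r$ is $1$ in the winning state at step $3$, and zero elsewhere. This is the true model.

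Divide $[-1,1]$ into $\lfloor\sqrt{\sigma/\epsilon}\rfloor$ intervals of equal length $w$, so that $2\sqrt{\epsilon/\sigma}\le w\le4\sqrt{\epsilon/\sigma}$. For each interval $I$, add two models to the class, which shift the winning probability of action $1$ on $I$ by $\pm4\sigma w$. All models have rank two, with the winning and losing probabilities as features. All these probabilities lie in $[1/4,3/4]$.

For any $g$, the advantage of action $1$ at $x$ is $\sigma(x-x_0)$ for some $x_0\in[-1,1]$. Let $I$ contain $x_0$. On $I$, the advantage is at least $3\sigma w$ in one of the two shifted models and at most $-3\sigma w$ in the other. The suboptimalities of any policy in these two models therefore sum to at least $3\sigma w^2/2>2\epsilon$.

An episode visits $I$ with probability $w/2$. So in Lemma D.1, the conditional mean of $X_k$ given the past is at most $8\sigma^2w^3\le512\sqrt\sigma\,\epsilon^{3/2}$. The claimed lower bound follows. ∎
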